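\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pa}{\partial}
\newcommand{\Prr}{P_{\mathrm{r}}}
\newcommand{\Pc}{P_{\mathrm{c}}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sect}[1]{\bigskip\noindent{\it #1}}

\begin{document}

\title{Distribution of the Ratio of Consecutive Level Spacings of Gaussian
Unitary and Orthogonal Ensembles: Differential Transcendence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution $\Prr(r)$ of the ratio of two consecutive level spacings is a standard test of quantum chaos. For the Gaussian unitary ensemble (GUE) at $N\to\infty$, Nishigaki expressed it as a definite integral over the solution of a Tracy-Widom system. We prove that this integral cannot be traded for a differential equation in $r$ of any order. In the bulk limit of the GUE, and also of the orthogonal ensemble, $\Prr$ satisfies no algebraic differential equation, even with coefficients that are arbitrary functions meromorphic at $r=-1$. Thus, unlike the level spacing distribution, it has no finite expression in elementary, hypergeometric, elliptic or Painlev\'e functions with constant parameters. The proof continues the Tracy-Widom system to intervals of negative length, where its infinitely many harmonics give rise to a row of singular points of a Borel sum.
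\end{abstract}

\sect{1. Introduction.}
Oganesyan and Huse \cite{OH} proposed to diagnose many-body spectra by the ratios $r_n=(E_{n+1}-E_n)/(E_n-E_{n-1})$, which can be measured without knowing the density of states. The data are compared with the density $\Prr(r)$ of these ratios in the bulk of a Gaussian ensemble at $N\to\infty$. In practice $\Prr$ is replaced by the Wigner-like surmise
$C_\beta(r+r^2)^\beta/(1+r+r^2)^{1+3\beta/2}$
of Atas, Bogomolny, Giraud and Roux \cite{Atas}, where $\beta$ is the Dyson index.

For the older spacing statistics the exact laws are governed by ordinary differential equations (ODEs). The level spacing distribution is given by Painlev\'e V \cite{JMMS}, and for $\beta=1,2$ it can even be put in the form of Wigner's surmise with Painlev\'e transcendents as ingredients \cite{FW}. The nearest neighbor spacing distribution of the GUE is also given by Painlev\'e V \cite{FO}. For the ratio, Ref.\,\cite{Atas} wrote the joint density of two GUE spacings in terms of the resolvent of the sine kernel. Nishigaki \cite{N24} determined that density from a Tracy-Widom (TW) system for the J\'anossy density, and later treated the circular and Jacobi unitary ensembles in the same way \cite{N25,N26}. In these works the ratio distribution is obtained at the very end, by a definite integral over the scale of the two spacings.

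The natural next improvement would be a closed system of ODEs in $r$ for $\Prr$ itself. We show that there is none.

\begin{theorem}
Let $\Prr$ be the limiting bulk density of the ratio of consecutive spacings for the GUE $(\beta=2)$ or the GOE $(\beta=1)$. Then $\Prr$ continues holomorphically to $\C\setminus\{-1\}$, and $\Prr,\Prr',\Prr'',\ldots$ are algebraically independent over the field of germs of meromorphic functions at $r=-1$. In particular, no nonzero polynomial $\Phi$ satisfies
\begin{align}
\Phi\bigl(r,\Prr(r),\Prr'(r),\ldots,\Prr^{(n)}(r)\bigr)=0
\label{ADE}
\end{align}
on any open subinterval of $(0,\infty)$, for any $n$.
\end{theorem}

A function obeying an equation of the form (\ref{ADE}) is called differentially algebraic. Such functions include the components of solutions of every finite system of rational ODEs. They are closed under algebraic operations, composition, inversion, differentiation and indefinite integration \cite{Ost,Rubel}. Hence these operations cannot produce $\Prr$ from elementary, hypergeometric, elliptic or Painlev\'e functions with constant parameters, or from the associated $\tau$-functions. In this respect $\Prr$ resembles the Gamma function \cite{Holder}. We know of no earlier result that excludes an equation for $\Prr$, even a linear one.

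The argument is arranged as follows. In Sect.\,2 we reduce $\Prr$ to an integral $H(x)$ of the J\'anossy density. In Sect.\,3 we use the TW system to split the integrand into plane waves. In Sect.\,4 we show that their amplitude, continued to intervals of negative length, contains infinitely many harmonics. Sect.\,5 gives a criterion that turns such harmonics into differential transcendence, and Sect.\,6 applies it to $H$.

\sect{2. J\'anossy densities and the ratio distribution.}
Throughout, $\beta\in\{1,2\}$. We work with the limiting bulk process, common to the Gaussian and circular ensembles, at mean spacing $\pi$. As in Ref.\,\cite{N24}, let $J_1(0;[a_1,a_2])$ be the probability, given an eigenvalue at $0$, that $[a_1,a_2]$ contains no other. Then
\begin{align}
\Pc(a_1,a_2)=-\frac{\pa^2J_1(0;[a_1,a_2])}{\pa a_1\pa a_2},\qquad
\Prr(r)=\int_0^\infty da\,a\,\Pc(-ra,a).
\label{defP}
\end{align}
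We move the interval to $[-t,t]$ and the eigenvalue to $\xi=tx$, and write
\begin{align}
Q_\beta=J_1(0;[-t-\xi,\,t-\xi]),\qquad x=\frac{r-1}{r+1}.
\end{align}

Let $\bK$ be the operator on $[-t,t]$ with kernel $K(\xi,\eta)=\sin(\xi-\eta)/\pi(\xi-\eta)$. Let $D_2(t)=\mathrm{Det}(\mathbb{I}-\bK)$, and let $R(\xi,\eta)$ be the kernel of $\bK(\mathbb{I}-\bK)^{-1}$. The corresponding objects for the even part of $K$ are denoted by $D_1(t)$ and $R_+(\xi,\eta)=\frac12(R(\xi,\eta)+R(\xi,-\eta))$.

In the variable $x$, $\bK$ becomes the operator $\bK_t$ on $L^2(-1,1)$ with kernel $\sin t(x-x')/\pi(x-x')$. It is entire and odd in $t$, and for $t>0$ its eigenvalues lie in $(0,1)$. Therefore all the above quantities continue analytically along the whole real $t$ axis and are entire in $x$. Moreover,
\begin{align}
\|(\mathbb{I}-\bK_t)^{-1}\|\le1\qquad(t\le0).
\label{contr}
\end{align}
For $t\to+\infty$ we use three known facts:
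\begin{itemize}
\item $\|(\mathbb{I}-\bK_t)^{-1}\|=e^{O(t)}$ \cite{Fuchs};
\item $\ln D_2=-t^2/2+O(\ln t)$ \cite{DIZ};
\item $D_1\le D_2^{1/2}$, because the eigenfunctions, ordered by decreasing eigenvalue, are alternately even and odd \cite{SP}.
\end{itemize}
So $D_\beta$, its derivatives, and their products with any fixed power of the resolvent norm are $O(e^{-ct^2})$ for some $c>0$. This justifies all operations below on integrals over $t>0$.

The J\'anossy densities are
\begin{align}
Q_2=\pi D_2\,R(\xi,\xi),\qquad Q_1=\pi D_1\,R_+(\xi,t).
\label{Q}
\end{align}
The first is the standard formula for a determinantal process. The second goes back to Mehta's expansion in spheroidal functions \cite{Mehta}, and we recall a derivation.

Take the circular orthogonal ensemble of rank $2m$, with one angle at $\theta\in(-\alpha,\alpha)$ and the others in the arc $(\alpha,2\pi-\alpha)$. For ordered angles the joint density is proportional to the determinant of the functions $\cos j\theta$, $\sin j\theta$, $j=\frac12,\frac32,\ldots,m-\frac12$. Collect these in a vector $\phi$. By de Bruijn's formula \cite{dB}, the integral over the other angles is proportional to $\mathrm{Pf}(S)\,\phi(\theta)^TS^{-1}\!\int\!\phi$. Here $S=\iint\mathrm{sgn}(\theta'-\theta'')\phi(\theta')\phi(\theta'')^T$, and the integrals run over the arc. By reflection symmetry $S$ pairs only cosines with sines, and
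\[
S_{\cos j,\,\sin k}=\frac{2\pi}{k}(\delta_{jk}-\Gamma_{jk}),\quad
\Gamma_{jk}=\frac1\pi\int_{-\alpha}^{\alpha}\!d\theta\,\cos j\theta\cos k\theta,\quad
\int\!\cos k\theta=0,\quad\int\!\sin k\theta=\frac{2\cos k\alpha}{k}.
\]
The density of the event in question is thus
$\pi^{-1}\det(1-\Gamma)\sum_{j,k}\cos j\theta\,(1-\Gamma)^{-1}_{jk}\cos k\alpha$,
the constant being fixed by the value $m/\pi$ at $\alpha=0$. Divide by $m/\pi$, put $(\theta,\alpha)=(\xi,t)/m$ and let $m\to\infty$. This gives $Q_1$.

We now simplify Eq.\,(\ref{defP}). In the variables $(t,\xi)$ we have $\Pc=\frac14(\pa_t^2-\pa_\xi^2)Q_\beta$, and the density of $x$ is $\int_0^\infty dt\,2t\Pc$. In the variables $(t,x)$, with $\vartheta=t\pa_t$, the operator $t^2(\pa_t^2-\pa_\xi^2)$ becomes
\[
\vartheta(\vartheta-1)-2x\pa_x\vartheta+\pa_x(x^2-1)\pa_x .
\]
Integrating against $dt/t$ and using $Q_\beta|_{t=0}=1$, we obtain
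\begin{align}
\Prr(r)=\frac{1}{(1+r)^2}\Bigl(1+\frac{d}{dx}\bigl[(x^2-1)H(x)\bigr]\Bigr),\qquad
H(x)=\int_0^\infty\frac{dt}{t}\,\pa_xQ_\beta .
\label{H}
\end{align}
The function $H$ is entire, which gives the continuation of $\Prr$. The point $r=-1$ corresponds to $x=\infty$. Let $\mathbb{K}$ be the field of germs of meromorphic functions at $x=\infty$. It remains to show that $H$ is not differentially algebraic over $\mathbb{K}$.

\sect{3. TW system.}
Write $u\wedge v=u_1v_2-u_2v_1$, and let $\sigma_1,\sigma_3$ be the Pauli matrices. Define $F$ and the real functions $p(t),q(t)$ by
\[
F(\xi)=\pi^{-1/2}(\mathbb{I}-\bK)^{-1}[e^{i\xi},e^{-i\xi}]^T,\qquad
F(\pm t)=[p\pm iq,\ p\mp iq]^T .
\]
Let $\pa_\pm$ be the derivative with respect to the endpoint located at $\pm t$. The TW identities (Ref.\,\cite{TW}, Sect.\,VI) read
\begin{gather}
R(\xi,\eta)=\frac{F(\xi)\wedge F(\eta)}{2i(\xi-\eta)},\qquad
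\pa_\pm R(\xi,\eta)=\pm R(\xi,\pm t)R(\pm t,\eta),\qquad
\pa_\pm\ln D_2=\mp R(\pm t,\pm t),\nonumber\\
\pa_\pm F(\xi)=\pm R(\xi,\pm t)F(\pm t),\qquad
(\pa_\xi+\pa_++\pa_-)F=i\sigma_3F .
\label{TWid}
\end{gather}
Put $X=p^2-q^2$, $Y=2pq$ and $Z=p^2+q^2$, so that $X^2+Y^2=Z^2$. Then $\pa_\xi F=MF$, where
\begin{align}
M=i\sigma_3+\frac{M_+}{\xi-t}+\frac{M_-}{\xi+t},\qquad
M_\pm=\pm\frac i2\begin{bmatrix}Z&-X\mp iY\\X\mp iY&-Z\end{bmatrix}.
\label{Lax}
\end{align}
Note that $M_\pm^2=0$ and $M_++M_-=Y\sigma_1$. Since $R(t,-t)=Y/2t$ and $R(t,t)=Z-Y^2/2t$, we also obtain, with $'=d/dt$,
\begin{gather}
p'=-q+\frac{Yp}{t},\quad q'=p-\frac{Yq}{t},\quad
h:=-\frac{D_2'}{D_2}=2Z-\frac{Y^2}{t},\quad
-\frac{2D_1'}{D_1}=4R_+(t,t)=h+\frac Yt,\nonumber\\
X'=-2Y+\frac{2YZ}{t},\qquad Y'=2X,\qquad Z'=\frac{2XY}{t},\qquad h'=\frac{Y^2}{t^2}.
\label{ode}
\end{gather}

We shall also need a linear equation for $Q_\beta$. It is of the null-vector type \cite{BPZ}, and the passage from a Lax pair to such an equation is familiar from Ref.\,\cite{Sul}. By translation invariance, $\pa_\pm$ acts on $Q_\beta(t,\xi)$ as $\frac12(\pm\pa_t-\pa_\xi)$.

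\begin{lemma}\label{pde}
In the variables $(t,\xi)$,
\begin{align}
(\pa_\xi^2+1)Q_1=\sum_\pm\frac{2\pa_\pm Q_1}{\xi\mp t},\qquad
(\pa_\xi^3+4\pa_\xi)Q_2=\sum_\pm\Bigl(\frac{4\pa_\xi\pa_\pm Q_2}{\xi\mp t}+\frac{2\pa_\pm Q_2}{(\xi\mp t)^2}\Bigr).
\label{PDE}
\end{align}
\end{lemma}

\begin{proof}
The eigenfunctions of $\bK$ are eigenfunctions of $L_\xi=\pa_\xi(\xi^2-t^2)\pa_\xi+\xi^2$ \cite{SP}, so $L_\xi R_+=L_\eta R_+$. At $\eta=t$ the right-hand side is $(2t\pa_\eta+t^2)R_+$. By Eq.\,(\ref{TWid}), $\pa_tR_+(\xi,\eta)=2R_+(\xi,t)R_+(t,\eta)$. Together with $D_1'/D_1=-2R_+(t,t)$ this gives $\pa_tQ_1=\pi D_1\pa_\eta R_+|_{\eta=t}$. Hence $(L_\xi-t^2)Q_1=2t\pa_tQ_1$, which is the first equation.

For a traceless matrix $T$ let $\langle T\rangle=(TF)\wedge F/2i$. Then $\pa_\xi\langle T\rangle=\langle T_\xi+[T,M]\rangle$. For $\rho=R(\xi,\xi)$ we have
\[
\rho=\langle M\rangle,\qquad\langle M_\pm\rangle=(\xi\mp t)^2\pa_\pm\rho,\qquad
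M^2=\Lambda:=-1+\sum_\pm\frac{\pa_\pm\ln D_2}{\xi\mp t}.
\]
Differentiate three times, and use $[[M_\xi,M],M]=4\Lambda M_\xi-2\Lambda_\xi M$ and $\langle[M_\pm,M]\rangle=\pa_\xi\langle M_\pm\rangle$. This yields
\[
\rho_{\xi\xi\xi}-4\Lambda\rho_\xi+2\Lambda_\xi\rho
=\langle M_{\xi\xi\xi}+2[M_{\xi\xi},M]\rangle
=\sum_\pm\Bigl(\frac{4\pa_\xi\pa_\pm\rho}{\xi\mp t}+\frac{2\pa_\pm\rho}{(\xi\mp t)^2}\Bigr).
\]
Multiplication by $\pi D_2$ gives the second equation.
\end{proof}

Let $\Omega$ be the Riemann sphere with $[-1,1]$ removed. Splitting the sine in the integral equation for $F$ into exponentials gives, for finite $x\in\Omega$,
\begin{align}
F(tx)=\frac{e^{itx}y(x)+e^{-itx}\sigma_1y(-x)}{\sqrt\pi},\qquad
y(x)=\begin{bmatrix}1\\0\end{bmatrix}+\frac{1}{2i\sqrt\pi}\int_{-1}^1dx'\,\frac{e^{-itx'}F(tx')}{x-x'}.
\label{y}
\end{align}
The vector $y$ is holomorphic on $\Omega$. Distinct exponentials in $x$ are linearly independent over $\mathbb{K}$, so each term solves $\pa_\xi F=MF$ separately:
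\begin{align}
\pa_xy=\bigl(it(\sigma_3-1)+V\bigr)y,\qquad V=\frac{M_+}{x-1}+\frac{M_-}{x+1}.
\label{yeq}
\end{align}
In particular $y_2=Y/2itx+O(x^{-2})$ at infinity. Since $Q_\beta$ is even in $x$, Eqs.\,(\ref{Q}) and (\ref{y}) give
\begin{gather}
Q_\beta=e^{i\beta tx}A(t,x)+B(t,x)+e^{-i\beta tx}A(t,-x),\label{split}\\
A=\begin{cases}
\dfrac{\sqrt\pi D_1}{4it}\Bigl(\dfrac{y\wedge F(t)}{x-1}+\dfrac{y\wedge F(-t)}{x+1}\Bigr)
=\dfrac{\sqrt\pi\,D_1p}{2itx}+O(x^{-2})&(\beta=1),\\[3mm]
\dfrac{D_2}{2it}\,\pa_xy\wedge y=-\dfrac{D_2Y}{4t^2x^2}+O(x^{-3})&(\beta=2).
\end{cases}
\label{A}
\end{gather}
Here $tA$ and $tB$ are holomorphic near $\mathbb{R}\times\Omega$. By the same linear independence, $e^{i\beta tx}A$ solves Eq.\,(\ref{PDE}) on its own. By analyticity it does so for $t<0$ as well.

\sect{4. Intervals of negative length.}
For $t<0$ we have $D_2=\mathrm{Det}(\mathbb{I}+\bK_{|t|})$, a determinant of Fisher-Hartwig type. Its leading asymptotics is due to Basor and Widom \cite{BW}. A full Fourier series for such Painlev\'e V $\tau$-functions was proposed by Lisovyy, Nagoya and Roussillon \cite{LNR}. We need a qualitative version of that series for $A$, and prove it directly.

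The pair $(p,q)$ never vanishes, because it solves a linear system and $p(0)\ne0$. For $t<0$ we therefore have $h\ge2Z>0$ and $0\le h'\le h^2/4t^2$. It follows that $h$ and $1/h$ are bounded for $t\le-1$, and that
\[
\nu:=\tfrac12\lim_{t\to-\infty}h(t)>0 .
\]
Put $\omega=e^{it}|t|^{-i\nu/2}$. We say that a function has an {\em expansion of order $n$} if, as $t\to-\infty$, it equals
\[
\sum_{0\le m<n}c_m(\omega)\,t^{-m}+O(|t|^{-n})
\]
with Laurent polynomials $c_m$. For functions of $x$, the coefficients are to be holomorphic on $\Omega$ and the error locally uniform. The $c_m$ are unique, since $\omega$ runs around the unit circle infinitely often.

\begin{lemma}\label{exp}
For some real $\mu$, the functions $p$, $q$, $y$ and $e^{\beta\nu t}|t|^{-\mu}D_\beta$ have expansions of every order, with nonzero leading terms. The expansions can be differentiated termwise in $t$ and $x$.
\end{lemma}

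\begin{proof}
Integration by parts shows that if $\varphi$ has an expansion of order $n$, then so does $t\int_{-\infty}^tds\,\varphi(s)/s^2$. Write $p+iq=\sqrt Ze^{i\theta}$. Then $\theta'=1-Z\sin^22\theta/t$ and $Z'=Z^2\sin4\theta/t$. Consequently
\[
h'=\frac{Y^2}{t^2},\qquad Z=\frac h2+\frac{Y^2}{2t},\qquad
\Bigl(\theta-\frac{Z\sin4\theta}{8t}\Bigr)'=1-\frac{Z}{2t}+\frac{\Pi(Z,e^{i\theta},e^{-i\theta})}{t^2}
\]
for a polynomial $\Pi$. Suppose that $Z$ and $e^{\pm i\theta}$ have expansions of order $n$, which is true for $n=0$. By the first two equations $t(Z-\nu)$ has one too. By the third, so does $t(\theta-t+\frac\nu2\ln|t|-\theta_0)$ for a suitable constant $\theta_0$. Thus $Z$ and $e^{\pm i\theta}$ have expansions of order $n+1$. This settles $p$ and $q$. Integrating the logarithmic derivatives in Eq.\,(\ref{ode}) settles $D_\beta$.

By Eqs.\,(\ref{contr}) and (\ref{y}), $y$ is bounded on compact subsets of $\Omega$, uniformly in $t<0$. With $\ell=\frac i2\ln\frac{x-1}{x+1}$, Eq.\,(\ref{yeq}) gives
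\[
y_2=\frac{V_{21}y_1+V_{22}y_2-\pa_xy_2}{2it},\qquad
y_1=e^{Z\ell}\Bigl(1+\int_\infty^xdx'\,e^{-Z\ell}V_{12}y_2\Bigr).
\]
The last integrand has a double zero at infinity, and $\Omega$ is simply connected. Suppose that $y$ has an expansion of order $n$. The first formula and Cauchy's estimates give one of order $n+1$ for $y_2$. The second formula then does the same for $y_1$.

Termwise differentiation in $x$ follows from Cauchy's estimates. All $t$-derivatives of our functions are bounded for $t\le-1$. For the scalar functions this follows from Eq.\,(\ref{ode}). For $y$ it follows from Eq.\,(\ref{contr}), since the kernels of $\pa_t^l\bK_t$, $l\ge1$, are bounded uniformly in $t$. Hence the remainder of order $n$ has bounded derivatives. By Landau's interpolation inequality on unit intervals, its $l$-th derivative is $O(|t|^{-n/2^l})$. As $n$ is arbitrary, termwise differentiation in $t$ follows.
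\end{proof}

Sorting the resulting expansion of $A$ by powers of $\omega$, we have
\begin{align}
A\sim\sum_{m\ge0}\sum_{k\in\mathbb{Z}}c_{km}(x)\,e^{\kappa_kt}|t|^{\alpha_k-m},\qquad
\kappa_k=-\beta\nu+ik,\quad\alpha_k=\mu-1-\frac{ik\nu}2,
\label{Aexp}
\end{align}
with finitely many terms for each $m$. We say that the harmonic $k$ {\em occurs} if some $c_{km}$ is not identically zero. The first such function is its {\em leading coefficient}.

\begin{lemma}\label{harm}
Infinitely many harmonics occur in Eq.\,(\ref{Aexp}). Their leading coefficients have no zeros in $\C\setminus[-1,1]$.
\end{lemma}

\begin{proof}
Substitute $e^{i\beta\xi}A$ into Eq.\,(\ref{PDE}). On $A(t,x)$, the derivative $\pa_\xi$ acts as $i\beta+t^{-1}\pa_x$, and $\pa_t$ acts as $\pa_t-t^{-1}x\pa_x$. Different harmonics do not mix. For both values of $\beta$, the top order of the harmonic $k$ gives
\[
(x^2-1)\,\pa_xc=-(\beta x+i\kappa_k)\,c
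\]
for its leading coefficient $c$. A nonzero solution of this equation has no zeros in $\C\setminus[-1,1]$.

Suppose now that only finitely many harmonics occur. We identify functions with their expansions. Equations (\ref{ode}) then hold in the fraction field of $\C[\omega^{\pm1}]((1/t))$, with $\omega'=(i-i\nu/2t)\omega$. Let $\mathbb{L}=\C((1/t))$, over which $\omega$ is transcendental. Put $T=D_1p$ if $\beta=1$ and $T=D_2Y$ if $\beta=2$. By Eq.\,(\ref{A}), $e^{\beta\nu t}|t|^{-\mu}T$ is a nonzero element of $\mathbb{L}[\omega^{\pm1}]$. Hence $\sigma=tT'/T$ belongs to $\mathbb{L}(\omega)$.

We first show that $X,Y,Z$ and $p$ are algebraic over $\mathbb{L}(\omega)$. For $\beta=2$ put $v=X/Y$. Then Eq.\,(\ref{ode}) gives
\begin{gather*}
\sigma=2tv-2tZ+Y^2,\qquad\sigma'=2v+2Z-4t(1+v^2),\qquad Y^2=\frac{Z^2}{1+v^2},\\
\text{whence}\quad(\sigma-t\sigma')(1+v^2)=(v-\sigma'/2)^2 .
\end{gather*}
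For $\beta=1$ put $v=q/p$. Then
\begin{gather*}
\sigma=\frac{Y(Y+1)}2-tZ-tv,\qquad\sigma'=(Y-1)v-t(1+v^2),\qquad Z=\frac{Y(1+v^2)}{2v},\\
\text{whence}\quad(2\sigma-t\sigma')v^2=(v+\sigma'+t)(2v+\sigma') .
\end{gather*}
Neither quadratic equation is an identity in $v$. The first cannot hold at both $v=i$ and $v=-i$. In the second, the coefficients $3\sigma'+2t$ and $\sigma'(\sigma'+t)$ cannot both vanish. So $v$ is algebraic over $\mathbb{L}(\omega)$. The displayed formulas, together with $X=Y'/2$ and $p^2=(X+Z)/2$, then give the claim.

We may thus embed $\mathbb{L}(\omega,X,Y,Z,p)$ in the field of Puiseux series in $1/\omega$ whose coefficients are Puiseux series in $1/t$. The embedding respects the derivation, because derivations extend uniquely to algebraic extensions. Call the largest exponent of $\omega$ in a series its degree. The derivation does not raise the degree. On series of degree $\le0$, taking the coefficient $[\,\cdot\,]$ of $\omega^0$ respects products and derivatives. Below, $O(\cdot)$ refers to the order of a formal series in $1/t$.

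If $\varphi\ne0$ has degree $d\in\mathbb{Q}$, then $\varphi'/\varphi$ has degree $\le0$ and $[\varphi'/\varphi]=id+O(1/t)$. Apply this to $\varphi=e^{\beta\nu t}|t|^{-\mu}D_\beta$, which lies in our field. We find that
\begin{align}
g:=-\frac{2D_\beta'}{\beta D_\beta}=h+(2-\beta)\frac Yt
\label{g}
\end{align}
has degree $\le0$, and that $[g]=g_0+O(1/t)$ for a constant with $\mathrm{Re}\,g_0=2\nu$. The equation $h'=Y^2/t^2$ becomes
\[
Y^2=t^2g'-(2-\beta)(tY'-Y).
\]
Comparing degrees shows that $Y$ has degree $\le0$, and hence so do $X$ and $Z$. Comparing orders in $t$ then shows $[Y]=O(1)$. Therefore $[X]=[Y]'/2=O(1/t)$ and $[Z]=g_0/2+O(1/t)$. The equation for $X'$ now gives $[Y]=O(1/t)$. Finally $Z^2=X^2+Y^2$ forces $g_0=0$, which contradicts $\nu>0$.
\end{proof}

\sect{5. Singular points of a Borel sum.}
Infinitely many singular points are a familiar obstruction to a linear ODE \cite{FGS}. They do not by themselves exclude a nonlinear one, as the poles of $\tan x$ show. The singular points produced by Eq.\,(\ref{Aexp}), however, become smoother as they recede to infinity. They are then too weak to disturb the asymptotic series, and this excludes nonlinear equations as well.

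\begin{lemma}\label{crit}
Let $u(t,x)$ be holomorphic near $[0,\infty)\times\{2\le|x|\le\infty\}$. Suppose that as $t\to+\infty$, uniformly in $|x|\ge2$ and with all $t$-derivatives,
\begin{align}
u\sim\sum_{m\ge0}\sum_{k\in\mathbb{Z}}b_{km}(x)\,e^{-i\beta x_kt}\,t^{\alpha_k-m},\qquad x_k=\frac k\beta+i\nu,
\label{uexp}
\end{align}
where $\mathrm{Re}\,\alpha_k$ is independent of $k$ and there are finitely many terms for each $m$. Suppose that for infinitely many $k$ the harmonic $k$ occurs and its leading coefficient does not vanish at $x_k$. Then the formal series
\begin{align}
\hat G=\sum_{l\ge0}\frac{\pa_t^lu(0,x)}{(-i\beta x)^{l+1}}\in\C[[1/x]]
\label{Ghat}
\end{align}
is not differentially algebraic over $\mathbb{K}$.
\end{lemma}

\begin{proof}
The function $G(x)=\int_0^\infty dt\,e^{i\beta tx}u(t,x)$ is holomorphic for $\mathrm{Im}\,x>\nu$, $|x|>2$.

{\em (i) Behavior up to the line $\mathrm{Im}\,x=\nu$.}
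Fix $j\ge0$, and a smooth function $\chi(t)$ equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Write $u$ as $\chi$ times a finite part of the sum (\ref{uexp}), plus a remainder $w$ with $\pa_t^lw=O(e^{\beta\nu t}t^{-j-2})$ for every $l$.

The contributions of $w$ to $G,\ldots,G^{(j)}$ are continuous on $\{\mathrm{Im}\,x\ge\nu,\ |x|\ge3\}$. Repeated integration by parts shows that they have the asymptotic series $\hat G,\ldots,\hat G^{(j)}$, uniformly in this closed region.

Each of the other terms contributes $b_{km}(x)I_{\alpha_k-m}(x-x_k)$ to $G$, where for every $l$
\[
I_\alpha(z)=\int_0^\infty dt\,e^{i\beta tz}\chi t^\alpha=(-i\beta z)^{-l}\int_0^\infty dt\,e^{i\beta tz}\,\pa_t^l(\chi t^\alpha).
\]
Taking $l$ large, we see that $I_\alpha$ and its derivatives are continuous for $\mathrm{Im}\,z\ge0$, $z\ne0$, and decay faster than any power of $1/z$. This has two consequences.

(a) For every $j$ there is a radius $\rho_j$ such that $G,\ldots,G^{(j)}$ extend continuously to $\{\mathrm{Im}\,x\ge\nu,\ |x|\ge\rho_j\}$. There they are uniformly asymptotic to $\hat G,\ldots,\hat G^{(j)}$.

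(b) Let $k$ be as in the hypothesis, with $|x_k|>3$. Let $b$ be its leading coefficient and $\alpha$ the corresponding exponent of $t$. For $j>-\mathrm{Re}\,\alpha$ and $\epsilon\downarrow0$,
\[
G^{(j)}(x_k+i\epsilon)=b(x_k)\,(i\beta)^j\,\Gamma(\alpha+j+1)\,(\beta\epsilon)^{-\alpha-j-1}+O(\epsilon^{-\mathrm{Re}\,\alpha-j}).
\]
This is unbounded. Hence $G$ has no holomorphic continuation to $x_k$, for infinitely many $k$.

{\em (ii) Equations for $\hat G$ are equations for $G$.}
This is the usual compatibility of Borel summation with products \cite{Costin}. Let $\mathcal{B}$ consist of the germs, on half-planes $\mathrm{Im}\,x>C$, of functions $c+\int_0^\infty dt\,e^{i\beta tx}\varphi(t)$. Here $c\in\C$, and $\varphi$ is exponentially bounded on $[0,\infty)$ and analytic at each of its points. Products correspond to convolutions, and $d/dx$ to multiplication by $i\beta t$. So $\mathcal{B}$ is a differential ring.

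The power $x^{-m}$ corresponds to $\varphi=(-i\beta)^mt^{m-1}/(m-1)!$. Expanding in powers of $1/x$, with Cauchy's bounds on the coefficients, we find that $\mathcal{B}$ contains $G$ and every function holomorphic at infinity. By Watson's lemma, taking the asymptotic series as $x\to i\infty$ is a homomorphism of differential rings $\mathcal{B}\to\C[[1/x]]$. It is injective, since the series determines $c$ and all Taylor coefficients of $\varphi$ at $0$. By (a) it sends $G$ to $\hat G$.

{\em (iii) Conclusion.}
Suppose that $\Phi(x,\hat G,\ldots,\hat G^{(n)})=0$ for a nonzero polynomial $\Phi$ over $\mathbb{K}$. We may take its coefficients holomorphic at infinity. Choose $n$ minimal, and then the degree in the last variable minimal. Let $\Psi$ be the derivative of $\Phi$ with respect to that variable. By minimality, $\Psi(x,\hat G,\ldots,\hat G^{(n)})$ is a nonzero series. By (a), $\Psi(x,G,\ldots,G^{(n)})$ is therefore nonzero for all large $x$ with $\mathrm{Im}\,x\ge\nu$. This includes the points $x_k$ with $|k|$ large.

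By (ii) and analytic continuation, $G$ satisfies $\Phi=0$ for $\mathrm{Im}\,x>\nu$ and $|x|$ large. Differentiating once gives $G^{(n+1)}=\Theta/\Psi$, where $\Theta$ is a polynomial in $G,\ldots,G^{(n)}$ with coefficients holomorphic at infinity. For large $|k|$, the point $(x,G,\ldots,G^{(n)})$ has a finite limit as $x\to x_k$, and $\Theta/\Psi$ is holomorphic near that limit. By Cauchy's existence theorem, $G$ extends to a disc around $x_k+i\epsilon$ whose radius is independent of small $\epsilon$. So $G$ is holomorphic at $x_k$ for all large $|k|$, contrary to (b).
\end{proof}

\sect{6. Proof of the Theorem.}
Put $U=i\beta A+t^{-1}\pa_xA$. By Eq.\,(\ref{split}), the integrand of $H$ is
\begin{align}
t^{-1}\pa_xQ_\beta=e^{i\beta tx}U(t,x)-e^{-i\beta tx}U(t,-x)+t^{-1}\pa_xB .
\label{integrand}
\end{align}
The sum is regular at $t=0$, but each term may have a double pole. To separate the terms, write
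\[
U=U_0(t,x)+e^{-t^2}\bigl(f_1(x)\,t^{-1}+f_2(x)\,t^{-2}\bigr),
\]
with $f_1,f_2$ holomorphic on $\Omega$ and $U_0$ holomorphic near $\mathbb{R}\times\Omega$. Define
\begin{align*}
H_0(x)&=\int_0^\infty dt\,\bigl(e^{i\beta tx}U_0(t,x)-e^{-i\beta tx}U_0(t,-x)\bigr),\\
e_j(x)&=\int_0^\infty dt\,\frac{e^{-t^2}}{t^j}\Bigl(e^{i\beta tx}-\sum_{0\le l<j}\frac{(i\beta tx)^l}{l!}\Bigr)\qquad(j=0,1,2).
\end{align*}
Subtract from Eq.\,(\ref{integrand}) the integrands of $H_0$ and of $\sum_{j=1,2}\bigl(f_j(x)e_j(x)-f_j(-x)e_j(-x)\bigr)$. What is left is regular at $t=0$, has Gaussian decay in $t$, and has at most a simple pole at $x=\infty$. Its integral belongs to $\mathbb{K}$. Moreover
\[
e_j^{(j)}=(i\beta)^je_0,\qquad 2e_0'+\beta^2xe_0=i\beta .
\]
Thus $H-H_0$ is differentially algebraic over $\mathbb{K}$.

Suppose that the Theorem fails. By Eq.\,(\ref{H}), $H$ is then differentially algebraic over $\mathbb{K}$, and hence so is $H_0$. Let $x\to+\infty$ along the real axis. Integration by parts gives the termwise differentiable expansion
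\[
H_0(x)\sim\sum_{l\ge0}\Bigl(\frac{\pa_t^lU_0(0,x)}{(-i\beta x)^{l+1}}-\frac{\pa_t^lU_0(0,-x)}{(i\beta x)^{l+1}}\Bigr).
\]
This series satisfies every algebraic differential equation over $\mathbb{K}$ that $H_0$ satisfies. It is exactly the series (\ref{Ghat}) for
\[
u(t,x)=U_0(t,x)+U_0(-t,-x).
\]

As $t\to+\infty$, $u$ differs from $U(-t,-x)$ by a function whose derivatives all have Gaussian decay. By Lemma \ref{exp} and Eq.\,(\ref{Aexp}), $u$ has an expansion of the form (\ref{uexp}), since $e^{-\kappa_kt}=e^{-i\beta x_kt}$. In each harmonic the term $t^{-1}\pa_xA$ is of lower order than $A$. So if a harmonic of $A$ has leading coefficient $c(x)$, the same harmonic of $u$ has leading coefficient $i\beta c(-x)$. By Lemma \ref{harm} infinitely many harmonics occur, and $c(-x_k)\ne0$ because $\mathrm{Im}\,x_k=\nu>0$. Lemma \ref{crit} now shows that the series is not differentially algebraic over $\mathbb{K}$. This contradiction proves the Theorem.\hfill$\square$

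\medskip
The same argument shows that, for $\beta=1,2$, the characteristic function of the ordinary level spacing is not differentially algebraic either. The spacing density is proportional to $D_\beta''(s/2)$ \cite{Mehta}, so it suffices to treat $\int_0^\infty dt\,e^{-i\beta tx}D_\beta(t)$. Its asymptotic series is $-\hat G$ for $u=D_\beta(-t)$. If $D_\beta$ had finitely many harmonics, the function $g$ of Eq.\,(\ref{g}) would lie in $\mathbb{L}(\omega)$. For $\beta=2$ we have $Y^2=t^2g'$. For $\beta=1$ we have $4p^2=(tg)'$ and $q=p'/(2p^2/t-1)$. In both cases $X,Y,Z,p$ would be algebraic over $\mathbb{L}(\omega)$, and the end of the proof of Lemma \ref{harm} gives a contradiction. Hence Lemma \ref{crit} applies.

We have not treated the symplectic class $\beta=4$. Its correlation functions contain sine integrals, so the decomposition (\ref{split}) would have to be modified.

\begin{thebibliography}{99}
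\bibitem{OH} V. Oganesyan and D. A. Huse, Phys. Rev. B {\bf 75}, 155111 (2007).
\bibitem{Atas} Y. Y. Atas, E. Bogomolny, O. Giraud, and G. Roux, Phys. Rev. Lett. {\bf 110}, 084101 (2013).
\bibitem{JMMS} M. Jimbo, T. Miwa, Y. M\^ori, and M. Sato, Physica D {\bf 1}, 80 (1980).
\bibitem{FW} P. J. Forrester and N. S. Witte, Lett. Math. Phys. {\bf 53}, 195 (2000).
\bibitem{FO} P. J. Forrester and A. M. Odlyzko, Phys. Rev. E {\bf 54}, R4493 (1996).
\bibitem{N24} S. M. Nishigaki, {\it Distributions of consecutive level spacings of Gaussian unitary ensemble and their ratio: ab initio derivation}, arXiv:2407.15704.
\bibitem{N25} S. M. Nishigaki, {\it Distributions of consecutive level spacings of circular unitary ensemble and their ratio: finite-size corrections and Riemann $\zeta$ zeros}, arXiv:2507.10193.
\bibitem{N26} S. M. Nishigaki, {\it Distribution of the ratio of the two smallest eigenphases of the Jacobi unitary ensemble}, arXiv:2611.34553.
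\bibitem{Ost} A. Ostrowski, Math. Z. {\bf 8}, 241 (1920).
\bibitem{Rubel} L. A. Rubel, Amer. Math. Monthly {\bf 96}, 777 (1989).
\bibitem{Holder} O. H\"older, Math. Ann. {\bf 28}, 1 (1887).
\bibitem{Fuchs} W. H. J. Fuchs, J. Math. Anal. Appl. {\bf 9}, 317 (1964).
\bibitem{DIZ} P. Deift, A. Its, and X. Zhou, Ann. of Math. {\bf 146}, 149 (1997).
\bibitem{SP} D. Slepian and H. O. Pollak, Bell Syst. Tech. J. {\bf 40}, 43 (1961).
\bibitem{Mehta} M. L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, Amsterdam, 2004), Chaps.\,6 and 7.
\bibitem{dB} N. G. de Bruijn, J. Indian Math. Soc. {\bf 19}, 133 (1955).
\bibitem{TW} C. A. Tracy and H. Widom, {\it Introduction to random matrices}, Lect. Notes Phys. {\bf 424}, 103 (1993), arXiv:hep-th/9210073.
\bibitem{BPZ} A. A. Belavin, A. M. Polyakov, and A. B. Zamolodchikov, Nucl. Phys. B {\bf 241}, 333 (1984).
\bibitem{Sul} B. I. Suleimanov, Differ. Equ. {\bf 30}, 726 (1994).
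\bibitem{BW} E. Basor and H. Widom, J. Funct. Anal. {\bf 50}, 387 (1983).
\bibitem{LNR} O. Lisovyy, H. Nagoya, and J. Roussillon, J. Math. Phys. {\bf 59}, 091409 (2018).
\bibitem{FGS} P. Flajolet, S. Gerhold, and B. Salvy, Electron. J. Combin. {\bf 11}(2), A2 (2005).
\bibitem{Costin} O. Costin, {\it Asymptotics and Borel Summability} (CRC Press, Boca Raton, 2009).
\end{thebibliography}

\end{document}
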